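# Variational Inference in Mixture Families: Symmetry Protects Neither the Mean nor the Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) fits a tractable density $q$ to a target $p$, usually by minimizing $\mathrm{KL}(q\|p)$. For a strictly log-concave target, the best Gaussian has exactly the right mean if $p$ is even, and exactly the right correlations if $p$ is elliptical. We show that both guarantees collapse when the Gaussian is replaced by a mixture of $K\ge2$ Gaussians. (i) For any such $K$ up to exponential in the dimension $d$, there is an even log-concave target for which *every* global minimizer misses the mean by order $d$ standard deviations. This is the largest order possible even with no symmetry. (ii) For $K\le d$, there is an elliptical log-concave target whose global minimizers report nearly any correlation between $-1$ and $1$. (iii) For fixed $K$ and even targets of condition number $\kappa\ge2$, the worst error in the mean is of order $\sqrt\kappa$. Exact recovery fails even for nearly Gaussian targets on the line.

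## 1 INTRODUCTION

A variational family seldom contains its target, so it matters which summaries of the target survive the approximation. Margossian and Saul (2025) gave an answer for location-scale families and log-concave targets: even symmetry yields the exact mean, and elliptical symmetry yields the exact correlation matrix. They asked what role these symmetries play for other families, naming Gaussian mixtures as an example.

One might expect the guarantees to extend, at least approximately. Mixtures contain the Gaussians and are closed under reflections and rotations. A log-concave target also has no separate modes for them to choose between. In this paper, we show that the guarantees do not extend, and we determine the order of the worst failure.

Our first result concerns the mean. On even log-concave targets, the worst error is zero with one component and $\Theta(d)$ standard deviations with $2\le K\le e^{cd}$ components. The matching upper bound assumes no symmetry. For mixtures, then, even symmetry improves the worst case by at most a constant factor.

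Our second result concerns correlations, which an optimal mixture can get almost arbitrarily wrong for an elliptical target. Both results draw on one construction: for every symmetric convex body, there are targets for which VI finds an optimal packing of $K$ equal balls in that body.

These targets are very ill-conditioned, so we also study well-conditioned ones. There we find the sharp dependence on the condition number, and we show that no condition number above one guarantees an exact mean. All our results concern global minimizers with free weights and full covariance matrices.

**Related work.** The guarantees of Margossian and Saul (2025) have been extended to other divergences and beyond log-concave targets, still within location-scale families (Margossian et al., 2025; Zellinger and Vergari, 2026). Berthet et al. (2026) prove stationarity results for families generated by Lie groups. The closest general result is that of Marks et al. (2026). It gives recovery for any family closed under the symmetry, provided that the minimizer is unique. Mixtures meet their structural conditions, and our results measure how much is lost without uniqueness.

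The earlier examples we know of in which $\mathrm{KL}(q\|p)$ misses the center of a symmetric target involve several modes (e.g., Margossian and Saul, 2025; see also Soletskyi et al., 2024, on mode collapse). For mixtures, Lambert et al. (2022) show that the objective is not convex even for a Gaussian target, and Huix et al. (2024) bound the optimal divergence as $K$ grows. Neither result gives a biased global minimizer.

Our proofs borrow several ideas. The decomposition in eq. (1), and the fact that a mixture gains at most $\log K$ over its components, are due to Jaakkola and Jordan (1998). Pairwise bounds on mixture entropy appear in Kolchinsky and Tracey (2017). That short-range repulsion leads to optimal packings is a classical principle (Borodachov et al., 2019).

## 2 PRELIMINARIES

In this section we define the variational problem and relate it to packings. Throughout, $p\propto e^{-V}$ for a convex function $V:\mathbb R^d\to\mathbb R$.

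### 2.1 Variational inference with mixtures

**Definition 1.** The family $\mathcal Q_K$ consists of all mixtures $q=\sum_{k=1}^Kw_kq_k$ with $q_k=\mathcal N(m_k,S_k)$ and $S_k$ positive definite. An *optimal mixture* is a global minimizer of $\mathrm{KL}(q\|p)$ over $\mathcal Q_K$ with finite divergence. The error in its mean is
$$\Delta(q)=\max_{\theta\ne0}\frac{|\mathbb E_q(\theta\cdot z)-\mathbb E_p(\theta\cdot z)|}{\sqrt{\mathrm{Var}_p(\theta\cdot z)}}.$$

**Definition 2.** A target is *admissible* if $V$ is even, strictly convex and continuously differentiable, and $|\nabla V|$ grows at most exponentially.

The growth condition permits differentiation under Gaussian integrals. Hence the theorem of Margossian and Saul (2025) gives $\Delta=0$ for every admissible target when $K=1$.

A tight sequence in $\mathcal Q_K$ has a subsequence along which the weights converge, as do the parameters of every component with positive limiting weight. Its limit is a mixture of at most $K$ possibly singular Gaussians. Sublevel sets of $\mathrm{KL}(\cdot\|p)$ are weakly compact and contain only absolutely continuous laws, so admissible targets have optimal mixtures. Invertible affine maps preserve both optimality and $\Delta$.

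Let $\mathcal H(w)$ be the entropy of the weights. Up to an additive constant, $\mathrm{KL}(q\|p)$ equals
$$L(q)=\sum_kw_kF(m_k,S_k)+\big[\log K-\mathcal H(w)\big]+D(q),\tag{1}$$
where
$$F(m,S)=\mathbb E_{\mathcal N(m,S)}V-\tfrac12\log\det S,\qquad D(q)=\sum_k\int w_kq_k\log\frac{q}{w_kq_k}.$$
The last two terms of eq. (1) are nonnegative, and $D$ measures the overlap of the components. From $\log(1+t)\le\sqrt t$ and the Gaussian formula for $\int\sqrt{q_kq_l}$,
$$D\le\sum_{k\ne l}\sqrt{w_kw_l}\int\!\sqrt{q_kq_l}\le(K-1)\max_{k\ne l}e^{-\frac14(m_k-m_l)^\top(S_k+S_l)^{-1}(m_k-m_l)}.\tag{2}$$

Conversely, $D\ge(\log2)\int\min(w_kq_k,w_lq_l)$ for $k\ne l$. Restrict this integral to the unit ball about the midpoint of $m_k$ and $m_l$. If a parameter $\ell\to\infty$ while all $w_k\to1/K$ and $S_k\to I$, we obtain
$$D\le e^{-(r^2/2-o(1))\ell^2}\quad\Longrightarrow\quad|m_k-m_l|\ge(2r-o(1))\ell.\tag{3}$$
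In all such limits, $d$ and $K$ are fixed.

### 2.2 A distant wall

Our main device is a convex term that is negligible where $p$ has its mass, but is steep enough to act on the tails of a Gaussian. It fixes the covariance of each component and leaves the mean almost free. Let $u$ be uniform either on the sphere of radius $\sqrt d$ or on $\{\pm1\}^d$. For small $\sigma>0$, set
$$\omega(z)=\sigma^2\,\mathbb E_u\exp\Big(\frac{u\cdot z}{\sigma}-\frac d{2\sigma^2}\Big).$$
This function is smooth, even and strictly convex. Write
$$G(m,S)=\mathbb E_{\mathcal N(m,S)}\,\omega-\tfrac12\log\det S,\qquad R(S)=\tfrac12(\operatorname{tr}S-d-\log\det S).$$
Note that $R\ge0$, and that $R(S)\to0$ only if $S\to I$.

**Lemma 3.** *We always have $G(m,S)\ge\sigma\,\mathbb E|u\cdot m|+R(S)$. If $|u\cdot m|\le b$ for all $u$ and $\sigma b\to0$, then*
$$G\big(m,(1-2\sigma b/d)I\big)\le\sigma b+O(\sigma^2+\sigma^2b^2).$$

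*Proof.* Since $|u|^2=d$,
$$\mathbb E_{\mathcal N(m,S)}\,\omega=\sigma^2\,\mathbb E_u\exp\Big(\frac{u\cdot m}\sigma+\frac{u^\top(S-I)u}{2\sigma^2}\Big).\tag{4}$$
Average over $\pm u$, and use $\cosh t\ge e^{|t|-1}$, $e^{t-1}\ge t$ and $\mathbb E\,uu^\top=I$. This bounds eq. (4) below by $\sigma\mathbb E|u\cdot m|+\frac12\operatorname{tr}(S-I)$, which gives the first claim. In the second claim the exponent in eq. (4) is nonpositive, so $G\le\sigma^2-\frac d2\log(1-2\sigma b/d)$. ∎

### 2.3 Mixtures and packings

An *optimal packing* in a convex body $A$ consists of $K$ balls in $A$ with disjoint interiors and the largest possible common radius.

**Lemma 4.** *Let $A=-A$ be a convex body and $K\ge2$. There are admissible targets $p_\ell$ that converge as $\ell\to\infty$, together with their second moments, to the uniform law on $A$, and that have the following property. For any choice of optimal mixtures, $w_k\to1/K$, $S_k\to0$, and the means stay bounded. Every limit point of $(m_1,\dots,m_K)$ lists the centers of an optimal packing in $A$. If $A$ is a ball, then $p_\ell$ is spherically symmetric.*

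*Proof.* Take $u$ uniform on the sphere and $\sigma=e^{-\ell^3}$. Put
$$V=\omega+W,\qquad W(z)=\operatorname{dist}(z,\ell A)^2,$$
and let $p_\ell$ be the law of $z/\ell$. Its unnormalized density tends pointwise to the indicator of $A$ and is dominated by $e^{-\operatorname{dist}(\cdot,A)^2}$. This proves the convergence of $p_\ell$. We study the mixtures before dividing by $\ell$.

Fix an optimal packing with radius $r$ and centers $a_k$. Form a mixture with equal weights, means $\ell a_k$, and the covariance of Lemma 3 for $b=\sqrt d\,\ell\max_k|a_k|$. Then $G=O(\sigma\ell)$ for each component. Since $W(z)\le(|z-\ell a_k|-\ell r)_+^2$, a Gaussian tail bound and eq. (2) give
$$\min L\le\beta_\ell:=e^{-(r^2/2-o(1))\ell^2}.$$

Now consider an optimal mixture. As $F\ge R(S)+\mathbb EW$, every term of eq. (1) is nonnegative. Hence $w_k\to1/K$, $S_k\to I$, $D\le\beta_\ell$ and $\mathbb E_{q_k}W=O(\beta_\ell)$. By Jensen's inequality $m_k/\ell$ is bounded. Pass to a subsequence along which $m_k/\ell\to a_k'$. By eq. (3), these limits are at least $2r$ apart.

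Suppose that some point $v\notin A$ had $r':=|v-a_k'|<r$. On the unit ball about $\ell v$ we would eventually have $W\ge1$ and $q_k\ge e^{-(r'^2/2+o(1))\ell^2}$, contradicting $\mathbb E_{q_k}W=O(\beta_\ell)$. So the balls of radius $r$ about the $a_k'$ lie in $A$. ∎

## 3 FAILURE TO RECOVER THE MEAN

We now determine the worst error in the mean as a function of the dimension.

### 3.1 Theoretical statement

**Theorem 5 (Failure of Mean Recovery).** *There is an absolute constant $c>0$ such that, whenever $2\le K\le e^{cd}$, some admissible target on $\mathbb R^d$ has $\Delta(q)\ge cd$ for every optimal mixture $q\in\mathcal Q_K$. For $K=2$, one can achieve $\Delta(q)>d/9$ in every dimension $d\ge3$.*

*Proof for $K\ge3$.* We build a symmetric body whose optimal packings are all off-center. Lemma 11 in Appendix A provides an absolute constant $\eta\in(0,\frac12]$, a radius $r\le1$, and unit vectors $c_1,\dots,c_K\in\mathbb R^j$ with $j=O(\log K)$. These vectors are at least $2r$ apart and have the following property:

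(∗) If $y_i=\sum_ka_{ik}c_k$ with $\sum_k|a_{ik}|\le1$ for $i=1,\dots,K$, and if $|y_i-y_{i'}|^2\ge4r^2-2\eta$ for all $i\ne i'$, then $\big|\sum_{i,k}a_{ik}\big|\ge K/4$.

For small $c$ we have $n:=d-1-j\ge d/2$. Let $h=\sqrt{\eta/2}$, let $P$ be the convex hull of the points $\pm(h,c_k)$, and let $B$ be the unit ball of $\mathbb R^{1+j}$. Define
$$A=\big\{(x,y,v)\in\mathbb R\times\mathbb R^j\times\mathbb R^n:\ (x,y)\in P+rB,\ \ |x|+|v|\le h+\sqrt2\,r\big\}.$$
The balls of radius $r$ about the points $(h,c_k,0)$ form a packing in $A$. So the centers $(x_i,y_i,v_i)$ of an optimal packing are at least $2r$ apart, and the balls of radius $r$ about them lie in $A$. Comparing support functions gives $(x_i,y_i)\in P$ and $|x_i|+|v_i|\le h$.

We can therefore write $(x_i,y_i)=\sum_ka_{ik}(h,c_k)$ with $\sum_k|a_{ik}|\le1$, and we have $|y_i-y_{i'}|^2\ge4r^2-4h^2$. By (∗), the average of the $x_i$ has magnitude at least $h/4$.

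Under the uniform law on $A$, the density of $x$ is proportional to $f(x)(b-|x|)_+^n$. Here $b=h+\sqrt2r\le2$, and $f(x)$ is the volume of a section of $P+rB$. By Brunn's theorem $f$ is nonincreasing in $|x|$, so dropping it can only increase the variance. Thus
$$\mathrm{Var}(x)\le\frac{2b^2}{(n+2)(n+3)}\le\Big(\frac6d\Big)^2.$$
By Lemma 4, every optimal mixture for $p_\ell$ has $\Delta\ge hd/25$ once $\ell$ is large. ∎

Two balls can always be packed optimally at opposite points, so the case $K=2$ needs a finer argument. We show that a symmetric pair of components is unstable.

*Proof for $K=2$.* Write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and $A=\{|x|+|y|\le3\}$. Take $u$ uniform on $\{\pm1\}^d$ and $\sigma=e^{-\ell^2/8}$. Put
$$V=\omega+\sigma|y|^2+W,\qquad W(z)=\operatorname{dist}(z,\ell A)^2.$$
As in Lemma 4, the law of $z/\ell$ tends to the uniform law on $A$, and
$$\mathrm{Var}_p(x)/\ell^2\to\frac{18}{(d+1)(d+2)}.\tag{5}$$

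*Step 1: locating the components.* Consider equal weights, means $\pm\frac\ell2e_1$, and covariance $(1-\sigma\ell/d)I$. Lemma 3, eq. (2) and a tail bound for $W$ give $\min L\le\sigma\ell/2+O(\sigma)$.

Let an optimal mixture have means $m_k=(x_k,y_k)$, with $x_1\ge x_2$. Since $\mathbb E|u\cdot m_k|\ge|\mathbb E\,u_1(u\cdot m_k)|=|x_k|$,
$$F(m_k,S_k)\ge\sigma|x_k|+\sigma|y_k|^2+R(S_k).$$
It follows that $w_k\to\frac12$, $S_k\to I$, $|y_k|=O(\sqrt\ell)$ and $|x_1|+|x_2|\le(1+o(1))\ell$. Also $D=O(\sigma\ell)$, so eq. (3) gives $x_1-x_2\ge(1-o(1))\ell$. Every limit point of $(x_1,x_2)/\ell$ therefore has the form $(a,a-1)$ with $0\le a\le1$.

*Step 2: a perturbation.* Suppose that $0<a<1$ along a subsequence. Perturb the optimal mixture by
$$w_k(\tau)=w_k\mp\frac\tau2,\qquad m_k(\tau)=m_k+\frac\tau\sigma e_1,\qquad S_k(\tau)=S_k\mp\frac{2\tau}dI,$$
with the upper signs for $k=1$. Primes denote derivatives at $\tau=0$. The first two derivatives of each part of $\mathbb E_{q_k}V$ tend to zero, for the following reasons.

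- *The wall.* For $k=1$, the exponent in eq. (4) changes by $\tau(u_1-1)/\sigma^2$, so only terms with $u_1=-1$ vary. For these terms $u\cdot m_1\le-a\ell/2$ eventually, so each is at most $e^{-a\ell/\sigma}$ times the term for $-u$. Moreover $\mathbb E_{q_1}\omega\le F(m_1,S_1)+\frac12\log\det S_1=o(1)$. Both derivatives are thus $O(\sigma^{-4}e^{-a\ell/\sigma})$. The case $k=2$ is the same with $1-a$ in place of $a$.
- *The quadratic term.* Its expectation is affine in $\tau$ with slope $O(\sigma)$.
- *The term $W$.* It is at most $|z-m_k|^2$, and it vanishes for $|z-m_k|\le\ell$ because $1+\sqrt2<3$. Both derivatives of the density $q_k$ are $O(\sigma^{-2}(1+|z-m_k|^4))\,q_k$. The derivatives of $\mathbb E_{q_k}W$ are therefore at most $\sigma^{-2}e^{-(1/2-o(1))\ell^2}=\sigma^{2-o(1)}$ in magnitude.

Only the log determinant remains. Writing $F_k=F(m_k(\tau),S_k(\tau))$, we get $F_k'\to\pm1$ and $F_k''\to2/d$.

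Next we show that $D''\to0$. A common translation leaves $D$ unchanged, so we may hold the means fixed. Since $S_1+S_2$ is constant, eq. (2) gives $0\le D(\tau)\le\sigma^{1-o(1)}$ for $|\tau|\le\frac14$. With $g_k=\log(w_kq_k)$, we have
$$D=\int e^{g_1}\log(1+e^{g_2-g_1})+\int e^{g_2}\log(1+e^{g_1-g_2}).$$
On this interval, $g_k$ and its first three $\tau$-derivatives are $O(\ell^2+|z|^2)$. The function $\log(1+e^t)$ has linear growth and bounded derivatives. Hence the third derivative of $D$ is $O(\ell^8)$ throughout the interval. A central difference with step $\sigma^{1/4}$ now gives $|D''|\le\sigma^{1/2-o(1)}+O(\sigma^{1/4}\ell^8)\to0$.

*Step 3: instability.* Collecting terms in eq. (1),
$$L''=\sum_k\Big[w_kF_k''+2w_k'F_k'+\frac{(w_k')^2}{w_k}\Big]+D''\ \longrightarrow\ \frac2d-2+1.$$
The limit is negative for $d\ge3$, which is impossible at a minimizer. So $a\in\{0,1\}$, and $|\mathbb E_qx|/\ell\to\frac12$. By eq. (5),
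$$\liminf_{\ell\to\infty}\Delta(q)\ge\frac{\sqrt{(d+1)(d+2)}}{6\sqrt2}>\frac d9.\qquad∎$$

No log-concave target, symmetric or not, can produce an error of larger order.

**Proposition 6.** *For any convex $V$ and any $K$, every optimal mixture has $\Delta(q)\le e\,(d+\frac12)$.*

*Proof.* The map $z\mapsto(1-t)z+tb$ preserves $\mathcal Q_K$. By convexity, it increases the objective by at most $t(V(b)-\mathbb E_qV)-d\log(1-t)$. Letting $t\to0$ shows that $\mathbb E_qV\le V(b)+d$ for every $b$. So the mean $\bar m$ of $q$ satisfies $V(\bar m)\le\inf V+d$, and $p((1-t)z+t\bar m)\ge e^{-td}p(z)$.

Let $x$ be an affine function of $z$ with mean zero and unit variance under $p$, and let $a$ be its value at $\bar m$. A change of variables gives
$$\mathbb E_p\,x_+\ge(1-t)^de^{-td}\,\mathbb E_p\big((1-t)x+ta\big)_+ .$$
Differentiating at $t=0$, we find $a\,\mathbb P(x>0)\le(2d+1)\mathbb E_p\,x_+\le d+\frac12$. Finally, a log-concave random variable exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). ∎

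**Remark 7.** Lemma 4 compares the optimum only with a mixture that has equal weights and a shared isotropic covariance. For $K\ge3$, Theorem 5 therefore holds for minimizers over any subfamily of $\mathcal Q_K$ that contains all such mixtures. One example is the family of mixtures of factorized Gaussians.

### 3.2 Illustrative examples

**Three components in a square.** Take $A=[-1,1]^2$ and $K=3$ in Lemma 4. The optimal packing puts one disc in a corner and one against each far side (Croft et al., 1991, Section D1). Up to symmetry, the centers are $(-s,-s)$, $(s,-ts)$ and $(-ts,s)$, where $s=(1+\sqrt6-\sqrt2)^{-1}$ and $t=2\sqrt3-3$. In the limit, VI misses each coordinate of the mean by about $0.13$ standard deviations.

**Two components on a line.** In the proof for $K=2$, a component at position $x$ costs about $\sigma|x|$. Optimizing the weights turns the total cost into roughly $-\log(e^{-\sigma|x_1|}+e^{-\sigma|x_2|})$. At a fixed separation, this favors leaving one component at the center and moving the other the whole distance.

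## 4 FAILURE TO RECOVER THE CORRELATION MATRIX

For an admissible elliptical target with scale matrix $M$, the best Gaussian has covariance proportional to $M$. We show next that the best mixture can be arbitrarily far from this.

### 4.1 Theoretical statement

**Theorem 8 (Failure of Correlation Recovery).** *Let $2\le K\le d$, let $M$ be positive definite, and let $\varepsilon\in(0,1)$. There is an admissible elliptical target with scale matrix $M$ such that:*

1. *for every optimal mixture $q$, the matrix $M^{-1/2}\,\mathrm{Cov}_q(z)\,M^{-1/2}$ has condition number above $1/\varepsilon$;*
2. *for all $i\ne j$ and $|\rho|\le1-\varepsilon$, some optimal mixture has $\mathrm{Corr}_q[z_i,z_j]=\rho$.*

*Proof.* Apply Lemma 4 to the unit ball in coordinates $\zeta$, and set $z=M^{1/2}\zeta$. We use the identity behind the simplex bound of Rankin (1955):
$$\sum_{k<l}|a_k-a_l|^2=K\sum_k|a_k|^2-\Big|\sum_ka_k\Big|^2.\tag{6}$$
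For a packing of radius $r$, it gives $2K(K-1)r^2\le K^2(1-r)^2$. Equality is attainable, and it forces the centers to form a regular simplex centered at the origin. Hence every limit point of $\mathrm{Cov}_q(\zeta)$ is a positive multiple of an orthogonal projection $\Pi$ of rank $K-1<d$. This proves the first claim for large $\ell$.

Write $z_i=b_i\cdot\zeta$, where $b_i$ and $b_j$ are linearly independent. Any rotation of an optimal mixture in $\zeta$ is again optimal. Rotate so that the range of $\Pi$ is orthogonal to $b_i\mp b_j$ but not to $b_i$. Then $\Pi b_i=\pm\Pi b_j\ne0$, so the correlation tends to $\pm1$. The rotation group is connected, so all intermediate values occur as well. ∎

### 4.2 Illustrative example

**Two components in a square.** Without rotational symmetry, every minimizer can report an extreme correlation. For $A=[-1,1]^2$, the targets of Lemma 4 have correlation zero. Two discs are packed optimally only along a diagonal, so every optimal mixture in $\mathcal Q_2$ has a correlation whose magnitude tends to one.

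## 5 WELL-CONDITIONED TARGETS

We say that $p$ has *condition number at most $\kappa$* if, for some $\alpha>0$, $V$ is $\alpha$-strongly convex and $\nabla V$ is $\kappa\alpha$-Lipschitz. This rules out the wall, but it does not restore the guarantee.

### 5.1 Nearly Gaussian targets

**Theorem 9 (Failure on the Line).** *For every $K\ge2$ and $\eta>0$, there is an admissible target on $\mathbb R$ with $|V''-1|\le\eta$ for which no optimal mixture in $\mathcal Q_K$ has the correct mean.*

The target will lie in $\mathcal Q_{K+1}$. Its mean is thus recovered with one component and with $K+1$ components, but not with $K$.

*Proof.* Let $p_0$ be an equal mixture of $K-1$ unit-variance Gaussians whose means are distinct and placed symmetrically in $[-b,b]$. Then $1-b^2\le-(\log p_0)''\le1$. Add two faint bumps:
$$p=\frac{p_0+\varepsilon g_{1}+\varepsilon g_{-1}}{1+2\varepsilon},\qquad g_{a}=\mathcal N(a,s^2),\qquad\varepsilon=s^4.$$
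We let $s\to0$, with all constants independent of $s$. The ratios $\varepsilon g_{\pm1}/p_0$ and their first two derivatives are uniformly $O(s)$. So $|V''-1|\le\eta$ for small $b$ and $s$. Also $ce^{-z^2}\le p\le Ce^{-z^2/4}$. Put
$$\beta=\frac{\varepsilon^2\|g_1\|_2^2}{2p_0(1)}\asymp s^7.$$
We show that every optimal mixture $q$ has $|\mathbb E_qz|=(1+o(1))\beta$.

*Step 1: the cost of omitting one bump.* Let $q^\circ=(p_0+\varepsilon g_1)/(1+\varepsilon)$ and $t=\varepsilon g_{-1}/(p_0+\varepsilon g_1)$. Then $\delta:=\mathrm{KL}(q\|p)$ satisfies
$$\delta\le\mathrm{KL}(q^\circ\|p)=\log(1+\mathbb E_{q^\circ}t)-\mathbb E_{q^\circ}\log(1+t)\le\tfrac12\mathbb E_{q^\circ}t^2\le(1+O(s))\beta.$$

*Step 2: an identity for the mean.* Discard components of weight zero, and let $\tilde p=e^\delta p$. Stationarity in the weights and means gives $\mathbb E_{q_k}\log(q/\tilde p)=0$ and $\mathbb E_{q_k}[z\log(q/\tilde p)]=0$. The nonnegative function $\nu=q\log(q/\tilde p)-q+\tilde p$ therefore satisfies
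$$\int\nu=e^\delta-1\le(1+O(s))\beta,\qquad\int z\,\nu=-\mathbb E_qz.\tag{7}$$

*Step 3: one bump is not fitted.* There is a constant $c_0>0$ such that, for small $s$, at most one component has variance below $c_0$. Otherwise, two variances tend to zero along a sequence on which $q\to p_0$ in total variation. Since $p_0$ has no atoms, the compactness argument of Section 2.1 then writes $p_0$ as a mixture of at most $K-2$ Gaussians. This is impossible, because distinct Gaussian densities are linearly independent (Teicher, 1963).

Choose $a\in\{\pm1\}$ at distance at least one from the mean of the narrow component, if there is one. Let $J=[a-\sqrt s,a+\sqrt s]$. On $J$, the eighth derivatives of $q$, $p_0$ and $g_{-a}$ are bounded uniformly in $s$.

Let $\Pi$ be the projection in $L^2(J)$ onto polynomials of degree below eight, and let $f=\mathbf 1_J(g_a-\Pi g_a)$. By scaling, $\|\Pi g_a\|_\infty=O(s^{-1/2})$. Hence $\|f\|_1=O(1)$, $\|f\|_\infty=O(1/s)$, and
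$$\int fg_a=\|f\|_2^2=(1+O(\sqrt s))\|g_1\|_2^2.$$
By Taylor's theorem, the integrals of $f$ against $q$, $p_0$ and $g_{-a}$ are $O(s^4)$, whereas $\varepsilon\|g_1\|_2^2\asymp s^3$.

For any function $\phi$, convex duality gives $\nu\ge\phi\,(q-\tilde p)-\tilde p\,(e^\phi-1-\phi)$. Take $\phi=-\varepsilon f/p_0(1)$, which is uniformly $O(s^3)$, and note that $\tilde p=(1+O(\sqrt s))p_0(1)$ on $J$. We obtain
$$\int_J\nu\ge(2-O(\sqrt s))\beta-(1+O(\sqrt s))\beta=(1-O(\sqrt s))\beta.$$
By eq. (7), the mass of $\nu$ outside $J$ is $O(\sqrt s\,\beta)$.

*Step 4: tails.* Write $q_k=\mathcal N(m,v^2)$. Since $q\ge w_kq_k$, stationarity gives $\log w_k+\mathrm{KL}(q_k\|p)\le\delta$. Thus $w_k\le Cv\,e^{-(m^2+v^2)/4}$, and
$$w_kq_k(z)\le C\exp\Big(-\frac{m^2+v^2}4-\frac{(z-m)^2}{2v^2}\Big)\le C'e^{-|z|/2}.$$
It follows that $\nu\le C(1+z^2)e^{-|z|/2}$. Splitting the complement of $J$ at $|z|=s^{-1/4}$ shows that it contributes $o(\beta)$ to $\int z\,\nu$. By eq. (7), $\mathbb E_qz=-(a+o(1))\beta$. ∎

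### 5.2 Dependence on the condition number

The error in Theorem 9 is tiny. A funnel-like coupling to further coordinates (cf. Neal, 2003) magnifies it to the largest possible order in $\kappa$.

**Theorem 10 (Sharp Rate in the Condition Number).** *For an admissible target of condition number at most $\kappa$, every optimal mixture has $\Delta(q)\le\sqrt{2\kappa\log K}$. Conversely, for each $K\ge2$ there is $c_K>0$ such that, for every $\kappa\ge2$, some such target in some dimension has $\Delta(q)\ge c_K\sqrt\kappa$ for every optimal mixture.*

*Proof.* Evenness and strong convexity give $F(m,S)\ge\min F+\frac\alpha2|m|^2$. The best single Gaussian has $L=\min F+\log K$, so eq. (1) yields $\frac\alpha2|\mathbb E_qz|^2\le\log K$. The Cramér–Rao inequality gives $\mathrm{Cov}_p(z)\succeq I/(\kappa\alpha)$, and the upper bound follows.

For the lower bound, take $p_1\propto e^{-V_1}$ from Theorem 9 with $|V_1''-1|\le\frac14$, and let $\delta_1$ be its optimal divergence. There are $\xi,c>0$ such that every $q\in\mathcal Q_K$ satisfies
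$$\mathrm{KL}(q\|p_1)\le\delta_1+\xi\quad\Longrightarrow\quad|\mathbb E_qx|\ge c.\tag{8}$$
Otherwise, a minimizing sequence, whose second moments are bounded, would have an optimal limit point with mean zero. The target $p_1$ handles $2\le\kappa<6$, so assume $\lambda:=\kappa/6\ge1$.

*Step 1: a coordinate whose variance VI underestimates.* Let $\gamma$ be the standard normal density. Fix a nonzero smooth even function $b$ supported on $2\le|y|\le3$, and put $\chi=\varepsilon b''''/\gamma$. Then $\chi$ is orthogonal in $L^2(\gamma)$ to all quadratics.

As a function of the parameters of a Gaussian $N$, the expectation $\mathbb E_N\chi$ is therefore smooth and bounded, and it vanishes together with its gradient at $N=\gamma$. The divergence $\mathrm{KL}(N\|\gamma)$ grows quadratically near that point and is bounded below away from it. So for small $\varepsilon$ we have $|\chi''|\le\frac12$ and, for every $N$,
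$$|\mathbb E_N\chi|\le\theta\,\mathrm{KL}(N\|\gamma),\qquad\theta=\min\{1,\ \xi/(2\log K)\}.\tag{9}$$
The law $\pi\propto\gamma e^{-\chi}$ has variance $v>1$, because
$$\int(y^2-1)e^{-\chi}\gamma=\int(y^2-1)(e^{-\chi}-1+\chi)\,\gamma>0.$$

*Step 2: the target.* Fix $1<\rho<\rho'<\sqrt v$. By Chernoff's bound, $\pi^{\otimes n}(|y|\le\rho'\sqrt n)\le e^{-c_1n}$ for some $c_1>0$. With $a=\min\{1,c_1/(2v)\}$, define on $\mathbb R\times\mathbb R^n$
$$p\propto(p_1\otimes\pi^{\otimes n})\,e^{-W},\qquad W(x,y)=\frac a2\Big(\sqrt{\lambda x^2+|y|^2}-\rho\sqrt n\Big)_+^2.$$
The function $W$ is $a/2$ times the squared distance from $(\sqrt\lambda x,y)$ to a ball. So $p$ is admissible, with condition number at most $2(2+\lambda)\le\kappa$. We let $n\to\infty$.

*Step 3: the bias persists.* Up to a constant, the objective is
$$\mathrm{KL}(q\|p_1\otimes\gamma^{\otimes n})+\mathbb E_q\Big[\sum_i\chi(y_i)+W\Big].$$
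The product of an optimal mixture for $p_1$ with $\gamma^{\otimes n}$ attains $\delta_1+o(1)$.

For a general $q$, write $q_x$ and $q_y$ for its marginals. Divergence from a product law is at least the sum of the marginal divergences, so the first term is at least $\mathrm{KL}(q_x\|p_1)+\mathrm{KL}(q_y\|\gamma^{\otimes n})$. By the same fact and eq. (9),
$$\mathbb E_q\sum_i\chi(y_i)\ge-\theta\sum_kw_k\mathrm{KL}(q_{k,y}\|\gamma^{\otimes n})\ge-\theta\big[\mathrm{KL}(q_y\|\gamma^{\otimes n})+\log K\big].$$
The objective is thus at least $\mathrm{KL}(q_x\|p_1)-\xi/2$. By eq. (8), every optimal mixture has $|\mathbb E_qx|\ge c$ for large $n$.

*Step 4: the target is narrow in $x$.* Under $p_1\otimes\pi^{\otimes n}$, we have $W\le avn$ with probability tending to one. Hence $p(|y|\le\rho'\sqrt n)\le2e^{(av-c_1)n}\to0$. Integration by parts gives $\mathbb E_p[x\,\partial_xV\mid y]=1$, while
$$x\,\partial_xV\ge x^2\Big[\tfrac12+a\lambda\big(1-\rho\sqrt n/|y|\big)_+\Big].$$
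Therefore $\mathrm{Var}_p(x)\le[a\lambda(1-\rho/\rho')]^{-1}+o(1)$. The constants $c,a,\rho,\rho'$ depend only on $K$, which proves the lower bound. ∎

## 6 DISCUSSION

We have shown that a richer variational family, optimized perfectly, can turn an exact mean into an error of the worst possible order. Averaging an off-center mixture with its mirror image would lower the divergence, but may require $2K$ components. With only $K$ available, the best fit can be asymmetric.

This suggests a remedy for the mean: tie the components in mirror-image pairs about a learned center. The resulting family is a union of even location families, so the guarantee of Margossian and Saul (2025) applies to it again.

Our examples are worst cases and do not predict the errors on typical posteriors. The constants $c$ in Theorem 5 and $c_K$ in Theorem 10 are very small, and we have not found the sharp dependence on $K$ in the latter. We also leave open the order of the error in the mean beyond $K=e^{cd}$, and the behavior of correlations for $K>d$.

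## References

Berthet, Q., Bartlett, P., Elie, R., and Wu, Y.-H. (2026). Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111.

Borodachov, S. V., Hardin, D. P., and Saff, E. B. (2019). *Discrete Energy on Rectifiable Sets*. Springer.

Croft, H. T., Falconer, K. J., and Guy, R. K. (1991). *Unsolved Problems in Geometry*. Springer.

Huix, T., Korba, A., Durmus, A., and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*.

Jaakkola, T. S., and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*.

Johnson, W. B., and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26.

Kolchinsky, A., and Tracey, B. D. (2017). Estimating mixture entropy with pairwise distances. *Entropy*, 19.

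Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.

Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Margossian, C. C., Rankin, I. E., and Saul, L. K. (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. arXiv:2511.01064.

Margossian, C. C., and Saul, L. K. (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*. arXiv:2410.11067.

Marks, D., Paccagnan, D., and van der Wilk, M. (2026). Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

Neal, R. M. (2003). Slice sampling. *Annals of Statistics*, 31.

Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2.

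Soletskyi, R., Gabrié, M., and Loureiro, B. (2024). A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34.

Zellinger, L., and Vergari, A. (2026). Even more guarantees for variational inference in the presence of symmetries. arXiv:2604.21407.

## A SUPPORTING PROOFS

This appendix constructs the vectors used in Theorem 5. They are chosen so that $K$ well-separated points in the convex hull of the $\pm c_k$ lie mostly near the $c_k$ or mostly near the $-c_k$.

**Lemma 11.** *There are absolute constants $\eta\in(0,\frac12]$ and $C$ with the following property. For every $K\ge3$ there exist $r\in(0,1]$ and unit vectors $c_1,\dots,c_K\in\mathbb R^j$, with $j\le C\log K$, that are at least $2r$ apart and satisfy (∗).*

*Proof.* Property (∗) is preserved when $\eta$ decreases. So it suffices to find one $\eta$ for all large $K$, and some $\eta$ for each of the finitely many remaining $K$.

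*Small $K$.* Let the $c_k$ be the vertices of a regular simplex in $\mathbb R^{K-1}$, and let $2r$ be its edge length. If (∗) failed for every $\eta>0$, then by compactness there would be coefficients that meet its hypotheses with $\eta=0$ and have $|\sum a_{ik}|\le K/4$.

By eq. (6), the corresponding $y_i$ are unit vectors with all mutual inner products equal to $-1/(K-1)$. The $2K$ vectors $\pm c_k$ are distinct and the ball is strictly convex, so each row $a_i$ is a signed coordinate vector. Two rows of opposite sign would give an inner product of $1/(K-1)$ or $-1$. Hence all signs agree and $|\sum a_{ik}|=K$, a contradiction.

*Large $K$.* Let $\varepsilon=1/300$, $\eta=10^{-5}$ and $K\ge10/\eta$. There is a graph on $K$ vertices, of maximum degree at most $300$, in which any two disjoint sets of at least $K/10$ vertices are joined by an edge. To see this, join each vertex to its images under $150$ independent random permutations and discard loops. The probability of failure is at most $3^K(0.9)^{15K}<1$.

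Let $E$ be the adjacency matrix. Then $I-\varepsilon E$ is positive semidefinite, so it is the Gram matrix of $K$ unit vectors. By the lemma of Johnson and Lindenstrauss (1984), any $K$ unit vectors can be replaced by unit vectors in dimension $O(\eta^{-2}\log K)$ while changing each inner product by at most $\eta$. Call the new vectors $c_k$. For $k\ne l$,
$$-\tfrac12\le c_k\cdot c_l\le\eta,\qquad\text{and}\qquad c_k\cdot c_l\le\eta-\varepsilon\ \text{ on edges}.$$
Set $4r^2=2-2\eta$, so that $|c_k-c_l|\ge2r$. Let the $y_i$ satisfy the hypotheses of (∗), so that $|y_i-y_{i'}|^2\ge2-4\eta$.

Call $y_i$ *short* if $|y_i|^2<1-4\eta$. If there are $m\ge1$ short points, then eq. (6) applied to them gives $(m-1)(1-2\eta)<m(1-4\eta)$. Thus $m<1/(2\eta)\le K/20$. Every other point satisfies
$$1-4\eta\le|y_i|^2\le\tfrac12\big(\|a_i\|_1^2+\|a_i\|_2^2\big)\le\tfrac12\big(1+\|a_i\|_\infty\big).$$
Its row $a_i$ is therefore within $16\eta$, in the $\ell_1$ norm, of some signed coordinate vector $\pm e_k$. The separation of the $y_i$ prevents two rows from sharing the same signed vector.

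Let $I_+$ and $I_-$ be the sets of indices $k$ that occur with each sign, so that $|I_+|+|I_-|\ge0.95K$. An edge between $k\in I_+$ and $l\in I_-$ would give two of the points $y_i$ at distance at most
$$|c_k+c_l|+32\eta\le\sqrt{2-2\varepsilon+2\eta}+32\eta<\sqrt{2-4\eta},$$
so there is no such edge. If both sets had at least $K/4$ elements, they would contain disjoint subsets of size $\lceil K/10\rceil$, and these are joined by an edge.

One of the two sets therefore has fewer than $K/4$ elements, and the other has at least $0.7K$. Each row sums to a number in $[-1,1]$, so
$$\Big|\sum_{i,k}a_{ik}\Big|\ge0.7K(1-16\eta)-0.3K\ge\frac K4.\qquad∎$$
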